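\documentclass{article}
\usepackage[utf8]{inputenc}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{mathtools}
\mathtoolsset{showonlyrefs}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\dom}{\mathop{\rm dom}}
\newcommand{\aff}{\mathop{\rm aff}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\innerprod}[2]{\langle #1,#2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Elementary proof of linear convergence for sparse least trimmed squares via recurring quadratic pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The sparse least trimmed squares can be solved by applying a proximal gradient method to a trimmed-regularized reformulation, and Yagishita showed that this method converges linearly to a local minimizer.
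The known proof passes through the Kurdyka--\L ojasiewicz theory and, behind it, the Luo--Tseng error bound.
We give a short self-contained proof of the full theorem.
Each iterate lies on one of finitely many quadratic pieces of the objective function.
Completing the square shows that all pieces visited infinitely often have the same critical value, and the same inequality gives the linear rate.
No subdifferential, polyhedral error bound, or boundedness of level sets is used.
\end{abstract}

\section{Introduction}\label{sec:intro}
A regression model can be protected against outliers by discarding the samples that it fits worst.
This is the principle of the least trimmed squares of \citet{rousseeuw1984least}.
For responses $y\in\mathbb{R}^n$ and covariates $X\in\mathbb{R}^{n\times d}$, its sparse version, due to \citet{alfons2013sparse}, is
\begin{equation}\label{problem:SLTS}
    \underset{\beta_0\in\mathbb{R},\beta\in\mathbb{R}^d}{\mbox{minimize}} \quad \frac{1}{4}T_h(y-\beta_0\bm{1}-X\beta) + \lambda\|\beta\|_1,
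    \qquad T_h(r)\coloneqq\min_{\substack{\Lambda\subset\{1,\ldots,n\}\\|\Lambda|=h}}\sum_{i\in\Lambda}r_i^2,
\end{equation}
where $1\le h\le n$, $\lambda>0$, and $\bm{1}=(1,\ldots,1)^\top$.
\citet{yagishita2024fast} showed that \eqref{problem:SLTS} is equivalent to the sparse trimmed-regularized least squares (STRLS)
\begin{equation}\label{problem:STRLS}
    \underset{\beta_0\in\mathbb{R},\beta\in\mathbb{R}^d,\alpha\in\mathbb{R}^n}{\mbox{minimize}} \quad L(\beta_0,\beta,\alpha)\coloneqq\frac{1}{2}\|y-\beta_0\bm{1}-X\beta-\alpha\|_2^2 + \frac{1}{2}T_h(\alpha) + \lambda\|\beta\|_1,
\end{equation}
and applied to it a proximal gradient method (PGM) with blockwise stepsizes and a linesearch.
Although $L$ is neither convex nor smooth, the iterates converge linearly to a local minimizer for all data and all initial points \citep[Theorem 3.1]{yagishita2024fast}.

The proof in \citep{yagishita2024fast} first bounds the level sets of $L$ and then invokes four external results.
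The function $L$ has the Kurdyka--\L ojasiewicz (KL) exponent $1/2$ by a result of \citet{li2018calculus}, which in turn rests on the error bound theory of \citet{luo1993error} and on a calculus rule for finite minima.
Convergence of the whole sequence comes from \citet{attouch2013convergence}, the rate from \citet{frankel2015splitting}, and the local optimality of directionally stationary points from \citet{yagishita2022exact}.
The later framework of \citet{yagishita2025proximal} treats convergence and rate together, but it takes the KL property and the existence of an accumulation point as hypotheses.
More direct analyses of related methods require extra conditions.
For iterative soft thresholding, \citet{bredies2008linear} assume an injectivity property or a strict sparsity pattern.
For trimmed estimators, \citet{yang2016general} show that the selected samples eventually stop changing, provided that different selections have different optimal values.

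We prove the theorem of \citep{yagishita2024fast} with no extra condition and with none of these results.
The set of selected samples and the signs of $\beta$ assign to each iterate one of finitely many quadratic functions, each defined on a coordinate subspace.
The gradient of this quadratic at the iterate is bounded by a multiple of the last step.
By completing the square, we find that every quadratic occurring infinitely often has a critical value equal to the limit of the objective values, and that the gap to this limit is at most a multiple of the squared step.
The linesearch turns this estimate into a geometric decay.

Several ingredients are known.
Deriving a linear rate from a gradient inequality goes back to \citet{polyak1963gradient}, and comparing the objective gap with the squared step is part of the scheme of \citet{luo1993error}.
\citet{tao2016local} study soft thresholding through its sign patterns.
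Restriction to smooth pieces is used to establish KL inequalities by \citet{bolte2007clarke} for definable functions, by \citet{wu2018kurdyka} for zero-norm problems, and, closest to our setting, by \citet{chen2026explicit} for piecewise linear-quadratic functions on the sphere.
Our contribution is to select the pieces by their recurrence along the sequence instead of their proximity to a stationary point.
The rate is then obtained before any accumulation point is known to exist, and no localization is needed.

After fixing notation below, we rewrite the PGM update in Section \ref{sec:surrogate}.
Section \ref{sec:PGM} states the algorithm, the convergence theorem, and an extension to nonconvex penalties.
Section \ref{sec:conclusion} contains closing comments, and both theorems are proved in Appendix \ref{sec:proofs}.

\subsection{Notation and Preliminaries}
We write $\innerprod{\cdot}{\cdot}$ for the Euclidean inner product and $\|\cdot\|_2$ for both the Euclidean and the spectral norm.
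For symmetric matrices, $B\preceq B'$ means that $B'-B$ is positive semidefinite.
The sign of $0$ is taken to be $0$.
We collect the variables as $z=(\beta_0,\beta,\alpha)$ and put
\begin{equation}
    A\coloneqq(\bm{1},X,I_n),\qquad l(z)\coloneqq\frac{1}{2}\|y-Az\|_2^2,\qquad R(z)\coloneqq\frac{1}{2}T_h(\alpha)+\lambda\|\beta\|_1,
\end{equation}
so that $L=l+R\ge0$.
By the definition of $T_h$, the function $L$ is the minimum of finitely many continuous convex functions:
\begin{equation}\label{eq:min-representation}
    L=\min_{|\Lambda|=h}L_\Lambda,\qquad L_\Lambda(z)\coloneqq l(z)+\frac{1}{2}\sum_{i\in\Lambda}\alpha_i^2+\lambda\|\beta\|_1.
\end{equation}

\section{Surrogate reformulation of PGM update}\label{sec:surrogate}
Given inverse stepsizes $\eta_{\beta_0}^{(t)},\eta_\beta^{(t)},\eta_\alpha^{(t)}>0$, let $D_t\coloneqq\diag(\eta_{\beta_0}^{(t)},\eta_\beta^{(t)}I_d,\eta_\alpha^{(t)}I_n)$.
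The update of \citep{yagishita2024fast} is
\begin{equation}\label{eq:update}
    z^{(t+1)}\in\argmin_z\Big\{\innerprod{\nabla l(z^{(t)})}{z}+\frac{1}{2}\innerprod{z-z^{(t)}}{D_t(z-z^{(t)})}+R(z)\Big\}.
\end{equation}
A minimizer exists because the function in braces is continuous and coercive, and any minimizer may be taken.
The closed form given in \citep{yagishita2024fast} is not needed here.
We use instead the surrogate function of \citet{daubechies2004iterative}.

\begin{proposition}\label{prop:surrogate}
Let $B_t\coloneqq D_t-A^\top A$.
Any point $z^{(t+1)}$ satisfying \eqref{eq:update} is a global minimizer of
\begin{equation}
    \Phi_t(z)\coloneqq L(z)+\frac{1}{2}\innerprod{z-z^{(t)}}{B_t(z-z^{(t)})}.
\end{equation}
\end{proposition}

\begin{proof}
Since $l(z)=l(z^{(t)})+\innerprod{\nabla l(z^{(t)})}{z-z^{(t)}}+\frac{1}{2}\|A(z-z^{(t)})\|_2^2$, the function minimized in \eqref{eq:update} differs from $\Phi_t$ by a constant.
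\end{proof}

The matrix $B_t$ may be indefinite, since the linesearch can accept long steps.
A uniform bound on its norm will suffice.

\section{Linear convergence of PGM for STRLS}\label{sec:PGM}
Algorithm \ref{alg:PGM} is the method of \citep{yagishita2024fast} in the present notation.
Since we study the infinite sequence, the stopping rule is omitted.
Outside the inner loop, $D_t$, $B_t$, $\Phi_t$, and the step $s^{(t)}$ refer to the accepted trial.

\begin{algorithm}[H]
\caption{PGM for STRLS \citep{yagishita2024fast}}
    \label{alg:PGM}
    \begin{algorithmic}
    \STATE {\bfseries Input:} $z^{(0)},~ c_1>1,~ 0<c_2<1$, and $\overline{\eta}\ge\underline{\eta}>0$.
    \FOR{$t=0,1,2,\ldots$}
    \STATE Form $D_t$ from arbitrary $\eta_{\beta_0}^{(t)},\eta_\beta^{(t)},\eta_\alpha^{(t)} \in [\underline{\eta},\overline{\eta}]$.
    \STATE Take $z^{(t+1)}$ as in \eqref{eq:update} and put $s^{(t)}=z^{(t+1)}-z^{(t)}$.
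    \WHILE{$L(z^{(t+1)})>L(z^{(t)})-\frac{c_2}{2}\innerprod{s^{(t)}}{D_ts^{(t)}}$}
    \STATE Replace $D_t$ by $c_1D_t$ and recompute $z^{(t+1)}$ and $s^{(t)}$.
    \ENDWHILE
    \ENDFOR
    \end{algorithmic}
\end{algorithm}

The next theorem, proved in Appendix \ref{sec:proofs}, contains Theorem 3.1 of \citep{yagishita2024fast}, whose two rates are $q_1=q$ and $q_2=\sqrt{q}$.

\begin{theorem}\label{thm:linear-convergence}
Every inner loop of Algorithm \ref{alg:PGM} is finite, and $\{z^{(t)}\}$ converges to a local minimizer $z^*$ of \eqref{problem:STRLS}.
Moreover, there are $C_1,C_2>0$ and $q\in(0,1)$ such that
\begin{equation}\label{eq:rates}
    0\le L(z^{(t)})-L(z^*)\le C_1q^t,\qquad \|z^{(t)}-z^*\|_2\le C_2q^{t/2}
\end{equation}
for all $t\ge0$.
The number $q$ can be chosen to depend only on $X$, $h$, $c_1$, $c_2$, $\underline{\eta}$, and $\overline{\eta}$.
\end{theorem}

No rank condition on $X$ is imposed, $z^*$ need not be isolated, and the proof does not require the signs or the selected samples to settle down.
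The last assertion is not stated in \citep{yagishita2024fast} and is a byproduct of the proof: one rate serves for all $y$, $\lambda$, and $z^{(0)}$, although $C_1$ and $C_2$ depend on the run.
For the convex LASSO, a local rate independent of the initial point was obtained by \citet{bellocruz2018linear}.

\subsection{Extension to piecewise quadratic penalties}
The argument uses little about the $\ell_1$ norm, and it carries over to the following penalties.

\begin{theorem}\label{thm:extension}
Replace $\|\beta\|_1$ in $L$ and $R$ by a lower semicontinuous function $P:\mathbb{R}^d\to[0,\infty]$ with $P(\beta^{(0)})<\infty$, and consider the following conditions:
\begin{enumerate}[(i)]
    \item The set $\dom P=\{\beta\mid P(\beta)<\infty\}$ is a union of finitely many sets $F$, each open in its affine hull $\aff F$, and $P$ agrees on each $F$ with a polynomial $P_F$ of degree at most two;
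    \item The function $P$ is the minimum of finitely many lower semicontinuous convex functions.
\end{enumerate}
Under (i), Algorithm \ref{alg:PGM} is well defined, and \eqref{eq:rates} holds for some point $z^*$ and some $C_1,C_2>0$ and $q\in(0,1)$.
Under (i) and (ii), $z^*$ is a local minimizer of $L$.
\end{theorem}

The SCAD penalty \citep{fan2001variable} and the MCP \citep{zhang2010nearly} satisfy (i), with products of points and open intervals as the sets $F$.
The $\ell_0$ penalty and the capped $\ell_1$ penalty $\sum_j\min\{|\beta_j|,\theta\}$ with $\theta>0$ satisfy both conditions.
These four penalties are bounded, so $L$ has unbounded level sets whenever $X$ has a nontrivial kernel.
Theorem \ref{thm:extension} nevertheless needs no assumption that the iterates are bounded.

\section{Concluding Remarks}\label{sec:conclusion}
We have derived the linear convergence of the PGM to a local minimizer of the STRLS from the finiteness of the set of pieces and a completion of the square.
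The proof gives a formula for $q$, but no bound on the last time at which a nonrecurring piece is visited, and hence no a priori bound on $C_1$ or $C_2$.
It also relies on the loss being exactly quadratic, so it does not address the nonlinear models of \citep[Section 3.1]{yagishita2024fast}.

\appendix

\vspace{2em}
{\LARGE\bf\noindent Appendix}

\section{Proofs}\label{sec:proofs}
For a function defined on a linear or affine subspace of a Euclidean space, the gradient and the Hessian are taken within that subspace.

\subsection{Proof of Theorem \ref{thm:linear-convergence}}
Two short lemmas are needed.
The first is the usual backtracking estimate.\footnote{It plays the role of Lemma A.1 of \citep{yagishita2024fast}. We use a different constant, because a rejected trial only shows that the smallest of the three inverse stepsizes is below the threshold, not that all three are.}
The second is the classical gradient inequality for a single quadratic function.

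\begin{lemma}\label{lemma:linesearch}
Let $k\ge0$ be the least integer with $(1-c_2)c_1^k\underline{\eta}\ge\|A\|_2^2$, and let $M\coloneqq c_1^k\overline{\eta}$.
Then each inner loop is executed at most $k$ times, and $\|B_t\|_2\le M$ for all $t$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:surrogate}, every trial satisfies $\Phi_t(z^{(t+1)})\le\Phi_t(z^{(t)})$, that is,
\begin{equation}
    L(z^{(t+1)})\le L(z^{(t)})-\frac{1}{2}\innerprod{s^{(t)}}{B_ts^{(t)}}.
\end{equation}
After $k$ enlargements we have $A^\top A\preceq(1-c_2)D_t$, or equivalently $c_2D_t\preceq B_t$, so the trial is accepted.
Hence the accepted matrices satisfy $-MI\preceq-A^\top A\preceq B_t\preceq D_t\preceq MI$.
\end{proof}

\begin{lemma}\label{lemma:quadratic}
Let $Q$ be a polynomial of degree at most two on a Euclidean space, and suppose that the nonzero eigenvalues of its Hessian have absolute value at least $\mu>0$.
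If $\inf_u\|\nabla Q(u)\|_2=0$, then there is $v\in\mathbb{R}$ such that
\begin{equation}
    |Q(u)-v|\le\frac{1}{2\mu}\|\nabla Q(u)\|_2^2\quad\mbox{for all }u.
\end{equation}
\end{lemma}

\begin{proof}
In an orthonormal eigenbasis of the Hessian, $Q(u)=Q(0)+\sum_i(\frac{1}{2}\mu_iu_i^2+b_iu_i)$, and the components of $\nabla Q(u)$ are $\mu_iu_i+b_i$.
The assumption forces $b_i=0$ whenever $\mu_i=0$.
Completing the square gives $Q(u)=v+\sum_{i:\mu_i\ne0}(\mu_iu_i+b_i)^2/(2\mu_i)$ for a constant $v$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear-convergence}]
The inner loops are finite by Lemma \ref{lemma:linesearch}.
The values $L(z^{(t)})$ are nonnegative and nonincreasing, so they have a limit $L^*$.
With $e_t\coloneqq L(z^{(t)})-L^*\ge0$ and $a\coloneqq c_2\underline{\eta}/2$, the acceptance test gives
\begin{equation}\label{eq:decrease}
    a\|s^{(t)}\|_2^2\le e_t-e_{t+1}.
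\end{equation}
In particular, $s^{(t)}\to0$.

\medskip\noindent\emph{Quadratic pieces.}
A \emph{pattern} is a pair $p=(\Lambda,\sigma)$ with $|\Lambda|=h$ and $\sigma\in\{-1,0,1\}^d$.
To it we attach the quadratic function
\begin{equation}
    Q_p(z)\coloneqq l(z)+\frac{1}{2}\sum_{i\in\Lambda}\alpha_i^2+\lambda\innerprod{\sigma}{\beta}
    \quad\mbox{on}\quad V_p\coloneqq\{z\mid\beta_j=0\mbox{ whenever }\sigma_j=0\}.
\end{equation}
There are finitely many patterns, and the Hessian of $Q_p$ depends only on $X$ and $p$.
Thus the absolute values of the nonzero eigenvalues of all these Hessians have a lower bound $\mu>0$ depending only on $X$ and $h$.

Assign to each iteration $t$ a pattern $p=(\Lambda,\sigma)$ such that $L_\Lambda(z^{(t+1)})=L(z^{(t+1)})$ and $\sigma$ is the sign vector of $\beta^{(t+1)}$.
Then $z^{(t+1)}\in V_p$, and at all nearby points of $V_p$ the sign vector of $\beta$ is still $\sigma$.
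At these points $Q_p=L_\Lambda\ge L$, with equality at $z^{(t+1)}$.
By Proposition \ref{prop:surrogate}, $z^{(t+1)}$ is therefore a local minimizer on $V_p$ of the smooth function $Q_p(z)+\frac{1}{2}\innerprod{z-z^{(t)}}{B_t(z-z^{(t)})}$.
Hence $\nabla Q_p(z^{(t+1)})$ is the orthogonal projection of $-B_ts^{(t)}$ onto $V_p$, and we have
\begin{equation}\label{eq:piece}
    Q_p(z^{(t+1)})=L(z^{(t+1)}),\qquad\|\nabla Q_p(z^{(t+1)})\|_2\le M\|s^{(t)}\|_2.
\end{equation}

\medskip\noindent\emph{Linear convergence.}
Let $p$ be a pattern assigned to infinitely many iterations.
Since $s^{(t)}\to0$, \eqref{eq:piece} shows that Lemma \ref{lemma:quadratic} applies to $Q_p$.
It yields a constant $v_p$ such that
\begin{equation}\label{eq:gap}
    |L(z^{(t+1)})-v_p|\le\frac{M^2}{2\mu}\|s^{(t)}\|_2^2\quad\mbox{for every $t$ with pattern $p$.}
\end{equation}
Letting $t\to\infty$ along these iterations, we find $v_p=L^*$.
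As there are finitely many patterns, from some $t_0$ on every iteration has a pattern that is assigned infinitely often.
For $t\ge t_0$, \eqref{eq:gap} and \eqref{eq:decrease} thus give
\begin{equation}
    e_{t+1}\le\frac{M^2}{2a\mu}(e_t-e_{t+1}),\quad\mbox{that is,}\quad e_{t+1}\le qe_t\quad\mbox{with}\quad q\coloneqq\frac{M^2}{M^2+2a\mu}\in(0,1).
\end{equation}
This $q$ depends only on the quantities listed in the theorem.
With $C_1\coloneqq(1+e_0)q^{-t_0}$ we have $e_t\le C_1q^t$ for all $t\ge0$, and then $\|s^{(t)}\|_2\le\sqrt{C_1/a}\,q^{t/2}$ by \eqref{eq:decrease}.
The steps are summable, so $z^{(t)}$ converges to a point $z^*$, and
\begin{equation}
    \|z^{(t)}-z^*\|_2\le\sum_{j\ge t}\|s^{(j)}\|_2\le\frac{\sqrt{C_1/a}}{1-\sqrt{q}}\,q^{t/2}.
\end{equation}
Since $L(z^*)=L^*$ by continuity, \eqref{eq:rates} is proved.

\medskip\noindent\emph{Local optimality.}
Letting $t\to\infty$ in $\Phi_t(z^{(t+1)})\le\Phi_t(z)$ and using $\|B_t\|_2\le M$, we obtain
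\begin{equation}\label{eq:limit}
    L^*\le L(z)+\frac{M}{2}\|z-z^*\|_2^2\quad\mbox{for all }z.
\end{equation}
By \eqref{eq:min-representation}, it remains to show that each $L_\Lambda$ is at least $L^*$ near $z^*$.
If $L_\Lambda(z^*)>L^*$, this holds by continuity.
Otherwise $L_\Lambda(z^*)=L^*$.
For any $z$ and $\tau\in(0,1)$, apply \eqref{eq:limit} at $z^*+\tau(z-z^*)$, and use $L\le L_\Lambda$ and the convexity of $L_\Lambda$, to get
\begin{equation}
    L^*\le(1-\tau)L^*+\tau L_\Lambda(z)+\frac{M\tau^2}{2}\|z-z^*\|_2^2.
\end{equation}
Thus $L^*\le L_\Lambda(z)+\frac{M\tau}{2}\|z-z^*\|_2^2$, and $\tau\searrow0$ gives $L^*\le L_\Lambda(z)$.
\end{proof}

The critical points of $Q_p$ need not have the signs $\sigma$, and they need not be stationary for $L$.
Only the number $v_p$ is used, which is why no polyhedral error bound appears.
The last part of the proof condenses the corresponding argument of \citep{yagishita2024fast}, together with the result of \citep{yagishita2022exact} quoted there, into a form free of directional derivatives.

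\subsection{Proof of Theorem \ref{thm:extension}}
\begin{proof}[Proof of Theorem \ref{thm:extension}]
The function minimized in \eqref{eq:update} is proper, lower semicontinuous, and coercive, so a minimizer exists and satisfies $\beta^{(t+1)}\in\dom P$.
Proposition \ref{prop:surrogate}, Lemma \ref{lemma:linesearch}, and \eqref{eq:decrease} do not depend on the form of the penalty.
Define $L_\Lambda$ with $P$ in place of $\|\cdot\|_1$.
As patterns, take the finitely many pairs $p=(\Lambda,F)$, with
\begin{equation}
    Q_p(z)\coloneqq l(z)+\frac{1}{2}\sum_{i\in\Lambda}\alpha_i^2+\lambda P_F(\beta)
    \quad\mbox{on}\quad V_p\coloneqq\{z\mid\beta\in\aff F\},
\end{equation}
and regard $V_p$ as a Euclidean space by choosing an origin in it.
Assign to iteration $t$ a pattern with $L_\Lambda(z^{(t+1)})=L(z^{(t+1)})$ and $\beta^{(t+1)}\in F$.
Since $F$ is open in $\aff F$, we again have $Q_p=L_\Lambda\ge L$ near $z^{(t+1)}$ in $V_p$, with equality at $z^{(t+1)}$.
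Thus \eqref{eq:piece} holds, and the bounds on $e_t$ and $\|z^{(t)}-z^*\|_2$, as well as \eqref{eq:limit}, follow as before.
Lower semicontinuity gives $L(z^*)\le L^*$, and \eqref{eq:limit} at $z=z^*$ gives the reverse inequality.
This proves \eqref{eq:rates}.

Under (ii), $L$ is the minimum of finitely many lower semicontinuous convex functions.
The proof of local optimality applies to these functions in place of the $L_\Lambda$, because a lower semicontinuous function that exceeds $L^*$ at $z^*$ also exceeds it nearby.
\end{proof}

\end{document}
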